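# Minimax smoothness estimation of nonstationary Gaussian random fields along a curve when stratified sites may depend on the field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonstationary Gaussian random field with smoothness parameter $\nu>0$ is observed without error at one site in each of $n$ equal strata of a known smooth curve. For sites independent of the field, Wen, Sun and Loh (2021) estimated $\nu$ at the rate $n^{-1/3}$. Under their conditions on the field, this article allows every site to be moved within its stratum, by at most a fraction $\eta\in[0,1]$ of the stratum length, in a way that may depend on the whole realization. The minimax rate is determined for all $\nu$ and $\eta$. It equals $n^{-1/2}$ for $\eta=0$ and $n^{-\nu/(2\nu+1)}$ for $\eta=1$. It is attained by quadratic variations that use $\eta$ but no bound on $\nu$. An estimator that does not use $\eta$ loses at most a factor $\log n$, and keeps the rate $n^{-1/2}$ when $\eta=0$. The lower bound holds already for isotropic Matérn fields and displacements from the stratum midpoints.

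**MSC2020 subject classifications:** Primary 62M30; secondary 62C20, 62F12.

**Keywords and phrases:** Curved line transect sampling, fixed-domain asymptotics, minimax rate, preferential sampling, quadratic variation, smoothness estimation.

## 1. Introduction

Let $X$ be a Gaussian random field on $\mathbb R^d$ whose covariance function is

$$\rho_0(\mathbf x,\mathbf y)+\beta_\nu(\mathbf x,\mathbf y)\,G_\nu\big(\{(\mathbf x-\mathbf y)'A(\mathbf x,\mathbf y)(\mathbf x-\mathbf y)\}^{1/2}\big).\tag{1}$$

Here $G_\nu(z)$ is $z^{2\nu}$ for noninteger $\nu>0$ and $z^{2\nu}\log z$ for integer $\nu$. The function $\beta_\nu$ has no zeros, $A$ is positive definite, and $\rho_0$ is smoother than the second term. This class was introduced by Wen, Sun and Loh [18]. It contains the isotropic Matérn covariance and the nonstationary Matérn covariance of [16].

The field is observed on a known simple curve $\gamma$ parametrized by arc length. We choose the unit so that the curve has length one, and write $Y(t)=X(\gamma(t))$, $0\le t\le1$. The set of stratified designs is

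$$\mathcal D_n=\{t=(t_1,\dots,t_n):(i-1)/n\le t_i<i/n\}.$$

The main result of [18], Theorem 3, gives an estimator based on quadratic variations with lag $\omega_n$ for which

$$\mathbb E|\hat\nu_n-\nu|=O\{(\omega_n/n)^{1/2}+\omega_n^{-1}\}.\tag{2}$$

The best choice of lag yields $O(n^{-1/3})$. For i.i.d. sites, their Theorem 4 gives $O(n^{-1/3}\log^{2/3}n)$. Both results require the sites to be independent of the field.

A surveyor usually has some latitude in placing a site, and may be influenced by the surface being measured. Such sampling is called preferential [6]. Our goal is to find the best rate for estimating $\nu$ when nothing is assumed about how this latitude is used. For a nominal design $s\in\mathcal D_n$ and $\eta\in[0,1]$, put

$$\mathcal D_n(s,\eta)=\{t\in\mathcal D_n:\max_i|t_i-s_i|\le\eta/n\}.$$

An estimator $\hat\nu$ is a function of the pairs $(t_i,Y(t_i))$, and we measure its risk by

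$$\mathbb E\sup_{t\in\mathcal D_n(s,\eta)}|\hat\nu-\nu|.\tag{3}$$

The supremum is inside the expectation, so (3) covers every rule for choosing $t$ after seeing the field. For $\eta=0$ it is the risk in (2). For $\eta=1$ the choice within each stratum is unrestricted.

Define $\psi_\nu(0)=0$ and

$$\psi_\nu(\eta)=\eta\Big(1+\int_\eta^1z^{2\nu-3}dz\Big)^{1/2},\qquad R_n(\nu,\eta)=n^{-1/2}\{1+n\psi_\nu(\eta)^2\}^{1/(4\nu+2)}.$$

We prove that $R_n$ is the minimax rate. The upper bound (Theorem 2) holds for every $s$ and every field treated in [18]. The lower bound (Theorem 4) takes $s$ to be the stratum midpoints and holds near any isotropic Matérn model. For fixed $\nu$,

$$R_n(\nu,\eta)\asymp n^{-1/2}+\begin{cases}(\eta/n)^{\nu/(2\nu+1)},&\nu<1,\\ \{\eta\log^{1/2}(e/\eta)/n\}^{1/3},&\nu=1,\\ (\eta n^{-\nu})^{1/(2\nu+1)},&\nu>1.\end{cases}$$

In the setting of [18] the rate thus improves from $n^{-1/3}$ to $n^{-1/2}$, and Theorem 3 gives $n^{-1/2}$ for their random design as well. The root-$n$ rate survives preferential displacement exactly when $\psi_\nu(\eta)=O(n^{-1/2})$. With unrestricted choice the rate is $n^{-\nu/(2\nu+1)}$, which is still faster than $n^{-1/3}$ if $\nu>1$.

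For the upper bound we interpolate the data to a grid, take differences, and divide each squared difference by its exact variance under a power law. This replaces the term $\omega_n^{-1}$ in (2) by $\psi_\nu(\eta)\omega_n^{-\nu}$. For the lower bound we couple two Matérn fields of different smoothness so that their graphs meet near every nominal site. Sampling at the meeting points produces identical data.

Higher-order quadratic variations were developed in [10] for regular grids and in [14, 15, 18] for irregular sites. Blanke and Vial [1] obtain a root-$n$ rate up to logarithms for noninteger $\nu$ and a class of deterministic designs. For stationary parametric models, root-$n$ likelihood theory for the smoothness is now available. Simas and Wallin [17] treat grids, and Castruccio [3] also treats evenly spread designs under conditions on the information. In these works the sites do not depend on the field.

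Work on preferential sampling typically models the sampling intensity, as in [6] and the increasing-domain theory of [19]. Endogenous observation times have been studied for volatility estimation, for example in [13]. Path-dependent partitions are known to be able to change quadratic variation drastically [5], and Cont and Das [4] show that certain roughness estimators remain consistent under small uniform perturbations. We know of no earlier minimax rate for (3) with $\eta>0$. The closest precedent for our lower bound is Gloter and Hoffmann [9], on the Hurst parameter under additive noise. We take from it the plan of matching two spectra at one frequency and coupling the processes.

Section 2 describes the class of fields. Section 3 constructs the estimators for stratified designs, Section 4 treats random designs, and Section 5 states the lower bound. The proofs are in Appendices A to E.

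## 2. Some preliminary results

For $\nu>0$, set $p=\max\{2,\lceil2\nu+1/2\rceil\}$, $q=\lceil\nu\rceil+1$ and

$$g_\nu(z)=\int_{|\xi|>1}\cos(\xi z)|\xi|^{-2\nu-1}d\xi .$$

Note that $p\le2q$. A change of variable gives

$$g_\nu(az)=a^{2\nu}\Big\{g_\nu(z)-2\int_1^a\cos(\xi z)\xi^{-2\nu-1}d\xi\Big\},\qquad a>0.\tag{4}$$

We use $g_\nu$ in place of $G_\nu$ because it gives bounds that remain uniform as $\nu$ crosses an integer. Let $B\ge2$.

**Condition 1.** $Y$ is a continuous Gaussian process on $[0,1]$ with mean $m$ and covariance $K$, and the following hold for some $\nu\in[1/B,B]$.

(i) $K(x,y)=r(x,y)+b(x,y)g_\nu(x-y)$, where $\|r\|_{C^p},\|b\|_{C^p}\le B$ and $b(x,x)\ge1/B$.

(ii) Off the diagonal, $K$ is $C^{2q}$ and $|\partial_x^q\partial_y^qK(x,y)|\le B|x-y|^{2\nu-2q}$.

(iii) $\|m\|_{C^q}\le B$. □

Conditions 1 to 3 of [18] require the following for an integer $N\ge2\nu+6$. The mean, $\beta_\nu$, $A$ and $\gamma$ are $C^N$, and $\rho_0$ is $C^{\lceil2\nu\rceil+1}$. Off the diagonal, the derivatives of $\rho_0$ of order $j\le N$ are $O(1+\|\mathbf x-\mathbf y\|^{2\nu+2-j})$ on compact sets, a logarithm being allowed when $\nu$ is an integer and $j=2\nu+2$.

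Fix $\alpha>0$. By the Matérn$(\nu,\tau)$ field we mean the centred stationary Gaussian field on $\mathbb R^d$ with spectral density $\tau^2(\alpha^2+\|\boldsymbol\xi\|^2)^{-\nu-d/2}$.

**Proposition 1.** *(a) Under Conditions 1 to 3 of [18], a version of $Y$ satisfies Condition 1 for some $B$.*

*(b) Let $\nu_0,\tau_0>0$, and let $\gamma$ be $C^N$ with $N\ge2\nu_0+6$. For all $(\nu,\tau)$ in a neighbourhood of $(\nu_0,\tau_0)$, the restriction to $\gamma$ of the Matérn$(\nu,\tau)$ field satisfies Condition 1 with the same $B$.*

A *filter of order $\ell$* is a finitely supported signed measure $\mu$ that annihilates polynomials of degree less than $\ell$. We write $\mu(f)=\int f\,d\mu$, denote the total variation norm by $\|\mu\|$, and put

$$\hat\mu(\xi)=\int e^{\mathrm i\xi x}\mu(dx),\qquad F_u(\mu)=\int_{\mathbb R}|\hat\mu(\xi)|^2|\xi|^{-2u-1}d\xi,\quad0<u<\ell.$$

The square root of $F_u$ is a norm, and dilating $\mu$ by a factor $a$ multiplies $F_u(\mu)$ by $a^{2u}$.

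When Condition 1 is assumed, $c$ and $C$ denote positive constants depending only on $B$, and $C_k$ may also depend on $k$. The same applies to constants implicit in $\asymp$ and $O(\cdot)$, and $n$ is taken to exceed a threshold depending only on $B$. No estimator uses $B$. Expectations of suprema may be read as outer expectations.

## 3. Stratified design

Throughout, $\sup_t$ is taken over $\mathcal D_n(s,\eta)$. The nominal design $s$ need not be known.

### 3.1. Higher-order quadratic variations

Let $\ell\ge2$ and $t\in\mathcal D_n$. For $1\le i\le n-2\ell+2$, let $\pi_i^t(f)$ be the value at $i/n$ of the polynomial of degree less than $\ell$ that interpolates $f$ at $t_i,t_{i+2},\dots,t_{i+2\ell-2}$. These nodes are at least $1/n$ apart and lie in

$$I_i=[(i-1)/n,\ (i+2\ell-2)/n].$$

Hence $\pi_i^t$ is a measure on $I_i$ of total mass one, with norm bounded in terms of $\ell$.

A *lag* is an integer $\omega\in[8\ell,n/\log^2n]$. For $\theta\in\{1,2\}$ and $i\in\mathcal I=\{1,\dots,n-2\ell(\omega+1)\}$, define

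$$\mu^t_{\theta,i}=\sum_{j=0}^\ell(-1)^j\binom\ell j\pi^t_{i+j\theta\omega}.$$

This is a nonzero filter of order $\ell$ supported on the observed sites. For $0<u<\ell$, put

$$V_\theta(u)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{\{\mu^t_{\theta,i}(Y)\}^2}{F_u(\mu^t_{\theta,i})},\qquad W(u)=\log\frac{V_1(u)}{V_2(u)}.$$

The comparison of two lags follows [14, 18]. Writing $\bar b=|\mathcal I|^{-1}\sum_{i\in\mathcal I}b(i/n,i/n)$, let

$$Z_{\ell,\omega}=\max_{\theta}\sup_t\big|V_\theta(\nu)^{1/2}-\bar b^{1/2}\big|.$$

**Theorem 1.** *Assume Condition 1, and let $q\le\ell\le q+2$, $s\in\mathcal D_n$ and $\eta\in[0,1]$.*

*(a) For every lag $\omega$ and every $k\ge2$,*

$$\|Z_{\ell,\omega}\|_{L^k}\le C\sqrt k\,\{(\omega/n)^{1/2}+\psi_\nu(\eta)\omega^{-\nu}\}.$$

*(b) There is $\omega_0=\omega_0(B)$ such that, for every lag $\omega\ge\omega_0$ and every design, $W'(u)\ge1$ on $[1/(4B),\ell-1]$ whenever $V_1$ and $V_2$ are positive.*

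### 3.2. Estimating the smoothness parameter $\nu$

We first choose the order, using a pilot estimator of Gladyshev type [8]. Data-driven orders also appear in [1, 18]. With the lag $\omega=\lceil\sqrt n\rceil$, let

$$\tilde\nu_\ell=\frac{\log\big[|\mathcal I|^{-1}\sum_{i\in\mathcal I}\{\mu^t_{1,i}(Y)\}^2\big]}{2\log(\omega/n)}.$$

Let $\hat\ell$ be the least integer $\ell\in[3,\log n]$ with $0<\tilde\nu_\ell\le\ell-2$. Put $\tilde\nu=\tilde\nu_{\hat\ell}$ and $U=[\tilde\nu/2,\hat\ell-1]$.

From now on the order is $\hat\ell$. Call a lag *admissible* if it is a power of two, $V_1$ and $V_2$ are positive, and $W'\ge1$ on $U$. This can be checked from the data. For an admissible lag, let $\hat\nu(\omega)$ be the minimizer of $|W|$ on $U$. Put

$$\omega_*(u)=\{1+n\psi_u(\eta)^2\}^{1/(2u+1)},$$

so that $R_n(\nu,\eta)=\{\omega_*(\nu)/n\}^{1/2}$. We define two estimators.

* $\hat\nu_{n,\eta}$ is $\hat\nu(\omega)$ for the least admissible $\omega\ge\omega_*(\tilde\nu)$.
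* $\hat\nu_n^A$ is $\hat\nu(\omega)$ for the least admissible $\omega$ such that $|\hat\nu(\omega)-\hat\nu(\omega')|\le(\omega'/n)^{1/2}\log n$ for all admissible $\omega'>\omega$.

The second rule is Lepski's method [12] and does not use $\eta$. If any step is undefined, the estimator is set to zero.

**Theorem 2.** *Assume Condition 1. For all $s\in\mathcal D_n$, $\eta\in[0,1]$ and $k\ge1$,*

$$\Big\|\sup_t|\hat\nu_{n,\eta}-\nu|\Big\|_{L^k}\le C_kR_n(\nu,\eta)\tag{5}$$

*and*

$$\Big\|\sup_t|\hat\nu^A_n-\nu|\Big\|_{L^k}\le\begin{cases}C_kn^{-1/2},&\text{if }n\psi_\nu(\eta)^2\le1,\\ C_kR_n(\nu,\eta)\log n,&\text{otherwise.}\end{cases}\tag{6}$$

*For any sequence of choices of $s$ and $\eta$, both suprema tend to zero almost surely as $n\to\infty$.*

By conditioning, the bounds also hold when $s$ is random and independent of $Y$. In particular, the single estimator $\hat\nu_n^A$ has mean absolute error $O(n^{-1/2})$ under the hypotheses of Theorem 3 of [18]. Its error is $O(n^{-\nu/(2\nu+1)}\log n)$ however the sites are chosen within their strata.

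## 4. Random design

Suppose now that $n$ sites are drawn at random from $[0,1]$. Keep the leftmost site of every occupied stratum. Replace $\mathcal I$ by the set of $i\in\mathcal I$ for which the strata numbered

$$i+j\omega+2j',\qquad0\le j\le2\ell,\quad0\le j'<\ell,$$

are all occupied. Let $\hat\nu_n^R$ be $\hat\nu_{n,0}$ computed with these index sets.

For sites that depend on the field we use the coarsening of [18, Section 4]. Put $n_1=\lfloor n/\log^2n\rfloor$. Let $\hat\nu_n^P$ be $\hat\nu_{n_1,1}$ computed from one site in each of $n_1$ equal strata, or zero if one of these strata is empty.

**Theorem 3.** *Assume Condition 1 and let $p_0>0$. Constants and the threshold for $n$ may also depend on $p_0$.*

*(a) If the sites are independent of $Y$ and i.i.d. with a density at least $p_0$ on $[0,1]$, then $\mathbb E|\hat\nu_n^R-\nu|\le Cn^{-1/2}$.*

*(b) If, given $Y$, the sites are i.i.d. with a density that may depend on $Y$ and is at least $p_0$ on $[0,1]$, then $\mathbb E|\hat\nu_n^P-\nu|\le Cn_1^{-\nu/(2\nu+1)}$.*

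We do not claim that the rate in (b) is optimal.

## 5. Minimax lower bound

**Theorem 4.** *Let $\gamma$ be a simple $C^1$ curve of unit speed, let $\nu_0,\tau_0>0$, and take $s_i=(i-1/2)/n$. There are $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\eta\in[0,1]$, with $R=R_n(\nu_0,\eta)$ and $\nu_1=\nu_0-\kappa R$.*

*For some $\tau_1$ with $|\log(\tau_1/\tau_0)|\le R\log n$, one probability space carries continuous processes $Y_0,Y_1$ and a random design $T\in\mathcal D_n(s,\eta)$ such that $Y_j$ has the law of the Matérn$(\nu_j,\tau_j)$ field restricted to $\gamma$, and*

$$\mathbb P\{Y_0(T_i)=Y_1(T_i)\text{ for all }i\}\ge1/2.\tag{7}$$

*Consequently every estimator satisfies*

$$\max_{j=0,1}\ \mathbb E_{\nu_j,\tau_j}\sup_t|\hat\nu-\nu_j|\ge\kappa R/4.\tag{8}$$

The point $(\nu_1,\tau_1)$ tends to $(\nu_0,\tau_0)$ uniformly in $\eta$, and $R_n(\nu_1,\eta)\asymp R$ by (11) below. Proposition 1(b) and Theorems 2 and 4 therefore give the following.

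**Corollary 1.** *Let $\gamma$ be $C^N$ with $N\ge2\nu_0+6$, and let $\mathcal N$ be a sufficiently small neighbourhood of $(\nu_0,\tau_0)$. As $n\to\infty$, uniformly in $\eta\in[0,1]$,*

$$\inf_{\hat\nu}\ \sup_{(\nu,\tau)\in\mathcal N}\ \sup_{s\in\mathcal D_n}\ \frac{\mathbb E_{\nu,\tau}\sup_t|\hat\nu-\nu|}{R_n(\nu,\eta)}\asymp1.$$

*For $B$ large enough, the same holds with the Matérn family replaced by all processes satisfying Condition 1.*

The design in (7) may use the entire path. Theorem 4 therefore leaves open whether faster rates are possible when each site may depend only on earlier measurements. We also do not know whether a logarithmic loss in (6) is necessary.

## Appendix A: Lemma 1 and Lemma 2

We begin with some facts about $\psi$. The value $\psi_u(\eta)$ is nonincreasing in $u$. Evaluating the integral shows that $\eta\le\psi_u(\eta)\le1$ and $\eta^{2u}\le2\psi_u(\eta)^2$, and that $\psi_u(\eta)\le\eta^u$ for $u\le1/2$. For $0\le a\le1$, splitting the integral gives

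$$\psi_u(a\eta)^2=a^2\psi_u(\eta)^2+\eta^{2u}\{\psi_u(a)^2-a^2\}\le2\psi_u(a)^2\psi_u(\eta)^2.$$

Thus, for $\nu\in[1/B,B]$,

$$\psi_\nu(a\eta)\le\sqrt2\,a^{1/B}\psi_\nu(\eta).\tag{9}$$

For $0<\delta\le1$, splitting at $|\xi|=1/\delta$ gives

$$\int_{|\xi|>1}\min(1,\delta^2\xi^2)|\xi|^{-2\nu-1}d\xi\le C\psi_\nu(\delta)^2.\tag{10}$$

Finally,

$$\omega_*(u)\asymp\omega_*(\nu)\quad\text{if }|u-\nu|\le C/\log n.\tag{11}$$

Indeed, if $\eta\ge n^{-B}$, the integrands defining $\psi_u$ and $\psi_\nu$ are comparable. If $\eta<n^{-B}$, both $n\psi_u(\eta)^2$ and $n\psi_\nu(\eta)^2$ are at most $n\eta^{1/B}\le1$. So the two bases in $\omega_*$ are comparable and lie in $[1,n+1]$, while the exponents differ by $O(1/\log n)$.

**Lemma 1.** *Assume Condition 1. Let $\mu,\mu'$ be filters of order $q$ supported in intervals $I,I'\subset[0,1]$ of length $H$, and let $x_0\in I$. Then $F_\nu(\mu)\le C\|\mu\|^2H^{2\nu}$, and*

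$$|\mathbb E\{\mu(Y)^2\}-b(x_0,x_0)F_\nu(\mu)|\le C\|\mu\|^2H^{2\nu+1/2},\tag{12}$$

$$|\mathrm{Cov}\{\mu(Y),\mu'(Y)\}|\le C\|\mu\|\|\mu'\|H^{2\nu}\{1+\mathrm{dist}(I,I')/H\}^{-2}.\tag{13}$$

*Proof.* Taylor's formula gives $|\hat\mu(\xi)|\le\|\mu\|\min(1,|H\xi|^q)$, which proves the first bound.

Write $g=g_\nu$ and $b_0=b(x_0,x_0)$. By (4),

$$g(z)=H^{2\nu}g(z/H)+w(z),\qquad w(z)=2\int_1^{1/H}\cos(\xi z)\xi^{-2\nu-1}d\xi.$$

Since $p\ge2\nu+1/2$, we have $|w^{(p)}|\le CH^{2\nu-p}$. For $j<p$ we have $|w^{(j)}|\le CH^{2\nu+1/2-p}$, because $\xi^{j-2\nu-1}\le H^{2\nu+1/2-p}\xi^{-3/2}$ on $[1,1/H]$.

On $I^2$ we have $|b-b_0|\le CH$. Hence the derivatives of order $p$ of $r_1=r+(b-b_0)w(x-y)$ are $O(H^{2\nu+1/2-p})$ there. Moreover,

$$\begin{aligned}K&=r_1+b_0w(x-y)+H^{2\nu}b\,g\{(x-y)/H\}\\&=r_1+b_0g(x-y)+H^{2\nu}(b-b_0)\,g\{(x-y)/H\}.\end{aligned}\tag{14}$$

The measure $\mu\otimes\mu$ annihilates polynomials of total degree less than $2q$, and so it annihilates the Taylor polynomial of $r_1$ of degree $p-1$. The second line of (14) gives

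$$\mathrm{Var}\,\mu(Y)=b_0\int_{|\xi|>1}|\hat\mu(\xi)|^2|\xi|^{-2\nu-1}d\xi+O(\|\mu\|^2H^{2\nu+1/2}).$$

The integral over $|\xi|\le1$ and the squared mean $\mu(m)^2$ are both $O(\|\mu\|^2H^{2q})$. This proves (12), without using the sign of $b$.

If $\mathrm{dist}(I,I')\le H$, then (13) follows by the Cauchy–Schwarz inequality. Otherwise, Taylor's formula in each variable bounds the covariance by $\|\mu\|\|\mu'\|H^{2q}\sup_{I\times I'}|\partial_x^q\partial_y^qK|$. Now use Condition 1(ii) and $2q-2\nu\ge2$. □

**Lemma 2.** *Assume Condition 1, and let $q\le\ell\le q+2$ and $k\ge2$. For every $i$,*

$$\sup_tF_\nu(\pi_i^t-\pi_i^s)^{1/2}\le Cn^{-\nu}\psi_\nu(\eta),\qquad\Big\|\sup_t|(\pi_i^t-\pi_i^s)(Y)|\Big\|_{L^k}\le C\sqrt k\,n^{-\nu}\psi_\nu(\eta).$$

*Proof.* We may assume $\eta>0$. Let $H=(2\ell-1)/n$ be the length of $I_i$, and let $P$ denote interpolation at the nodes $s_{i+2j}$, $0\le j<\ell$. For $x\in I_i$, define the filter $\lambda_x(f)=f(x)-Pf(x)$. It has order $\ell$ and is zero when $x$ is a node. Since $\pi_i^t$ is exact on polynomials of degree less than $\ell$,

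$$(\pi_i^t-\pi_i^s)(f)=\pi_i^t(f-Pf)=\sum_{j=0}^{\ell-1}a_j\lambda_{t_{i+2j}}(f),\qquad\sum_j|a_j|\le C.\tag{15}$$

We claim that for $x,y\in I_i$, with $\delta=|x-y|/H$ and $\lambda=\lambda_x-\lambda_y$,

$$F_\nu(\lambda)+\mathbb E\{\lambda(Y)^2\}\le CH^{2\nu}\psi_\nu(\delta)^2.\tag{16}$$

Rescale $I_i$ to $[0,1]$, keeping the same names for points, measures and functions. The Lagrange polynomials have bounded derivatives. Hence $\lambda=\Delta-\zeta$, where $\Delta(f)=f(x)-f(y)$ and $\|\zeta\|\le C\delta$. In particular, $\|\lambda\|\le C$ and $|\lambda(f)|\le C\delta\|f\|_{C^1}$.

It follows that $|\hat\lambda(\xi)|\le C\min(1,\delta|\xi|)$ for $|\xi|>1$. Subtracting Taylor polynomials gives $|\hat\lambda(\xi)|\le C\delta|\xi|^q$ for $|\xi|\le1$, and $|\lambda(m)|\le C\delta H^q$. With (10), these bounds handle $F_\nu$ and the mean in (16).

For the variance, use the first line of (14). After rescaling, $H^{-2\nu}K$ is the sum of a polynomial of degree less than $p$, a function bounded in $C^2$, and $K_1(x,y)=b(x,y)g(x-y)$ with $b$ bounded in $C^2$. Under $\lambda\otimes\lambda$, the first two terms contribute $0$ and $O(\delta^2)$.

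By (10), $0\le g(0)-g(\delta)\le C\psi_\nu(\delta)^2$. Therefore

$$(\Delta\otimes\Delta)(K_1)=g(0)(\Delta\otimes\Delta)(b)+\{b(x,y)+b(y,x)\}\{g(0)-g(\delta)\}=O\{\psi_\nu(\delta)^2\}.$$

By (10) and Cauchy–Schwarz, $\sup_z|g(z+\delta)-g(z)|\le C\psi_\nu(\delta)$. So $\Delta\otimes\zeta$ and $\zeta\otimes\Delta$ contribute $O\{\delta\psi_\nu(\delta)\}$, while $\zeta\otimes\zeta$ contributes $O(\delta^2)$. As $\delta\le\psi_\nu(\delta)$, (16) follows.

The first assertion follows from (9), (15) and (16). For the second, consider the interval of $x\in I_i$ with $|x-s_{i+2j}|\le\eta/n$. Its length is at most $\eta H$. On it, the continuous Gaussian process $\lambda_x(Y)/\{H^\nu\psi_\nu(\eta)\}$ vanishes at the node. By (9) and (16), its increments have $L^2$ norm at most $C\{|x-y|/(\eta H)\}^{1/B}$. Dudley's entropy bound and Gaussian concentration (see [2]) show that the supremum of its absolute value has $L^k$ norm at most $C\sqrt k$. Apply (15). □

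## Appendix B: Proof of Proposition 1

Put $v(x,y)=\int_0^1\gamma^{(1)}\{y+z(x-y)\}dz$, so that $\gamma(x)-\gamma(y)=(x-y)v(x,y)$. The function $v$ is $C^{N-1}$. It has no zeros because $\gamma$ is simple and has unit speed.

(a) For $z>0$, (4) gives

$$g_\nu(z)=z^{2\nu}\Big\{g_\nu(1)-2\int_1^z\xi^{-2\nu-1}\cos\xi\,d\xi\Big\}.$$

Integrating the cosine series term by term shows that $g_\nu(z)=c_\nu G_\nu(|z|)+E(z)$, with $E$ even and entire. Here $c_\nu\ne0$. Otherwise $g_\nu$ would be $C^\infty$, although it is the Fourier transform of a finite positive measure with some infinite moments.

Let $a=\{v'A(\gamma(x),\gamma(y))v\}^{1/2}$, a positive $C^{N-1}$ function. On the curve, the second term of (1) is $\beta_\nu G_\nu(a|x-y|)$. By (4), this equals $b\,g_\nu(x-y)$ plus a $C^{N-1}$ function, where $b=\beta_\nu a^{2\nu}/c_\nu$ has no zeros. Since $p\le\lceil2\nu\rceil+1$, Condition 1(i) holds apart from the sign of $b$.

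Proposition 2 of [18] bounds the derivatives of $K$ of order $j$, for $2\nu<j\le N$, by a constant times $\|\gamma(x)-\gamma(y)\|^{2\nu-j}$. This gives (ii), and (iii) is immediate. A continuous version exists by Proposition 3 of [18].

Finally, apply (12) to a $q$th difference with step $H/q$, for which $F_\nu$ is a positive constant times $H^{2\nu}$. Letting $H\to0$ gives $b(x,x)\ge0$. Hence $\min_xb(x,x)>0$.

(b) All bounds here are uniform for $(\nu,\tau)$ near $(\nu_0,\tau_0)$. We have $K(x,y)=M\{a(x,y)(x-y)\}$, where $a=\|v\|$ and

$$M(z)=c_1\int_{\mathbb R}\frac{\cos(\xi z)\,d\xi}{(\alpha^2+\xi^2)^{\nu+1/2}}=c_2\int_0^\infty u^{\nu-1}e^{-\alpha^2u-z^2/(4u)}du.$$

The factors $c_1,c_2$ are positive and continuous in $(\nu,\tau)$. The function $M-c_1g_\nu$ is the Fourier transform of a function bounded by $C(1+|\xi|)^{-2\nu-3}$. It is bounded in $C^p$, since $2\nu+2-p\ge\min(2\nu,1/2)$. With (4), this proves (i).

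For $j\le2q$ and $z\ne0$, the second representation gives

$$|M^{(j)}(z)|\le C\int_0^\infty u^{\nu-1-q}e^{-z^2/(8u)}du\le C|z|^{2\nu-2q}.$$

As $2q\le N-1$ for $\nu\le\nu_0+1/2$, the chain rule proves (ii). The mean is zero. □

## Appendix C: Proof of Theorem 1

Put $h=\omega/n$. The filter $\mu_{\theta,i}^t$ has bounded norm. It is supported in the interval of length $H=2\ell(\omega+1)/n\asymp h$ that starts at $(i-1)/n$. We first show that

$$F_\nu(\mu^t_{\theta,i})\asymp h^{2\nu}\quad\text{for all }t,\theta,i.\tag{17}$$

The upper bound is in Lemma 1. For the lower bound, fix a smooth $\phi$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-3/4,3/4)$. Since $\omega\ge8\ell$, each $I_j$ lies within $h/4$ of $j/n$. Thus $\mu_{\theta,i}^t$ takes the value one on $\phi\{(\cdot-i/n)/h\}$. Fourier inversion and Cauchy–Schwarz give $1\le Ch^{-2\nu}F_\nu(\mu^t_{\theta,i})$.

(a) Fix $\theta$ and drop it from the notation. Let $\mathbf y^t$ be the vector with entries $\mu_i^t(Y)/\{|\mathcal I|F_\nu(\mu_i^t)\}^{1/2}$, so that $V(\nu)=\|\mathbf y^t\|^2$.

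By (12) and (17), $|\mathbb E\|\mathbf y^s\|^2-\bar b|\le Ch^{1/2}$. By (13) and (17), every absolute row sum of the covariance matrix of $\mathbf y^s$ is at most $C\omega/|\mathcal I|\le Ch$. Thus $\|\mathbf y^s\|$ is a $Ch^{1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and $\bar b\ge1/B$ yield

$$\big\|\,\|\mathbf y^s\|-\bar b^{1/2}\big\|_{L^k}\le C\sqrt{kh}.\tag{18}$$

By Lemma 2 and the triangle inequality, $|F_\nu(\mu_i^t)^{1/2}-F_\nu(\mu_i^s)^{1/2}|\le Cn^{-\nu}\psi_\nu(\eta)$. Using (17) again,

$$\sup_t\|\mathbf y^t-\mathbf y^s\|\le Ch^{-\nu}\Big\{\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sup_t|(\mu_i^t-\mu_i^s)(Y)|^2\Big\}^{1/2}+C\psi_\nu(\eta)\omega^{-\nu}\|\mathbf y^s\|.$$

Lemma 2, Minkowski's inequality in $L^{k/2}$ and (18) bound the $L^k$ norm of the right side by $C\sqrt k\,\psi_\nu(\eta)\omega^{-\nu}$. Together with (18), this proves (a).

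(b) Let $\tilde\mu$ be the image of $\mu^t_{\theta,i}$ under $x\mapsto(x-i/n)/(\theta h)$. Its Fourier transform is bounded by $C\min(1,|\xi|^\ell)$. It differs from $(1-e^{\mathrm i\xi})^\ell$ by at most $C|\xi|/\omega$, because the image of $\pi^t_{i+j\theta\omega}$ has mass one, bounded norm, and support within $C/\omega$ of $j$.

By dominated convergence, as $\omega\to\infty$, $F_u(\tilde\mu)$ and its derivative in $u$ converge to

$$A_\ell(u)=\int|1-e^{\mathrm i\xi}|^{2\ell}|\xi|^{-2u-1}d\xi>0$$

and to $A_\ell'(u)$. The convergence is uniform in $n,t,i,\theta$ and $u\in[1/(4B),\ell-1]$. Hence, with the same uniformity,

$$\partial_u\log F_u(\mu^t_{\theta,i})=2\log(\theta h)+A_\ell'(u)/A_\ell(u)+o(1).$$

The quantity $-\partial_u\log V_\theta(u)$ is a convex combination, over $i$, of the left sides. Therefore $W'(u)=2\log2+o(1)$, which exceeds one for large $\omega$. □

## Appendix D: Proofs of Theorems 2 and 3

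**Proof of Theorem 2.** Write $\omega_*=\omega_*(\nu)$, and enlarge $\omega_0$ so that $\omega_0\ge8(B+4)$. Let $E_1$ be the event that

$$Z_{\ell,\omega}\le\{(\omega/n)^{1/2}+\psi_\nu(\eta)\omega^{-\nu}\}\log^{2/3}n$$

for all $\ell\in[q,q+2]$ and all lags. Theorem 1(a) and Markov's inequality with $k=c\log^{4/3}n$ give $\mathbb P(E_1^c)\le3n\exp(-c\log^{4/3}n)$.

*Step 1: the pilot.* Take $\omega=\lceil\sqrt n\rceil$ and $h=\omega/n$. On $E_1$, we have $V_1(\nu)\asymp1$ for $q\le\ell\le q+2$ and all $t\in\mathcal D_n(s,\eta)$. By (17), $|\tilde\nu_\ell-\nu|\le C/\log n$ for these $\ell$. In particular, $0<\tilde\nu_{q+2}\le q$.

Now let $3\le\ell<q$. Then $2\ell-3<2\nu-1$, so $K$ is bounded in $C^{2\ell-3}$ by Condition 1(i). Thus $Y$ has $\ell-2$ mean square derivatives, and

$$\mathbb E|Y^{(\ell-2)}(x)-Y^{(\ell-2)}(y)|^2\le C|x-y|.$$

By Gaussianity and Kolmogorov's criterion, the paths are $C^{\ell-2}$, and the Hölder constant $\Lambda$ of order $1/4$ of $Y^{(\ell-2)}$ satisfies $\|\Lambda\|_{L^k}\le C_k$ for every $k$. Taylor's formula gives $|\mu^t_{1,i}(Y)|\le C\Lambda h^{\ell-7/4}$ for all $t$ and $i$. Hence $\tilde\nu_\ell>\ell-2$ for all designs, unless $\Lambda\ge ch^{-1/4}$.

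We obtain an event $E\subset E_1$ with $\mathbb P(E^c)\le C_kn^{-k}$ for every $k$. On $E$, for all $t\in\mathcal D_n(s,\eta)$,

$$q\le\hat\ell\le q+2,\qquad|\tilde\nu-\nu|\le C/\log n,\qquad\nu\in U\subset[1/(4B),\hat\ell-1].$$

By (11), there is $c_0\in(0,1]$ such that $c_0\omega_*\le\omega_*(\tilde\nu)\le\omega_*/c_0$ on $E$. Both estimators lie in $[0,\log n]$, so $E^c$ contributes at most $C_kn^{-1/2}$ to (5) and (6). We work on $E$ from now on.

*Step 2: a fixed lag.* Let $\omega\ge c_0\omega_*$ be a lag. Then $\psi_\nu(\eta)\omega^{-\nu}\le C(\omega/n)^{1/2}$, so

$$Z_{\hat\ell,\omega}\le C(\omega/n)^{1/2}\log^{2/3}n\le C\log^{-1/3}n.\tag{19}$$

Hence $V_1$ and $V_2$ are positive and $|W(\nu)|\le CZ_{\hat\ell,\omega}$. By Theorem 1(b), such a lag is admissible if it is a power of two and at least $\omega_0$. Whenever it is admissible,

$$|\hat\nu(\omega)-\nu|\le|W\{\hat\nu(\omega)\}-W(\nu)|\le2|W(\nu)|\le CZ_{\hat\ell,\omega}.\tag{20}$$

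*Step 3: the selected lag.* We have $1\le\omega_*\le(n+1)^{B/(B+2)}$. So the lag defining $\hat\nu_{n,\eta}$ exists and lies in $[c_0\omega_*,C\omega_*]$. It may depend on $t$, but this nonrandom interval contains boundedly many powers of two. By (20), $\sup_t|\hat\nu_{n,\eta}-\nu|$ is at most $C$ times the sum of $Z_{\ell,\omega}$ over these lags and $q\le\ell\le q+2$. Theorem 1(a) gives (5).

Let $\omega_1$ be the least power of two that is at least $\max(\omega_0,\omega_*)$. By (19) and (20), $\omega_1$ passes the test defining $\hat\nu_n^A$. The selected lag is therefore at most $\omega_1$, and

$$|\hat\nu_n^A-\nu|\le(\omega_1/n)^{1/2}\log n+|\hat\nu(\omega_1)-\nu|\le CR_n(\nu,\eta)\log n.$$

If $n\psi_\nu(\eta)^2\le1$, then $\omega_*\le2$ and the selected lag lies in $[\omega_*,C]$. The argument for (5) then applies and completes (6).

Since $R_n\log n\le n^{-c}$ and $k$ is arbitrary, almost sure convergence follows from the Borel–Cantelli lemma. □

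**Proof of Theorem 3.** (a) The proofs of Theorems 1 and 2 remain valid if each $\mathcal I$ with $\ell\le q+2$ is replaced by a nonrandom subset of size at least $cn$, the same for both values of $\theta$. The size enters only through the row sum bound before (18).

Fix $\ell\le q+2$ and a lag. An index is retained when $L=\ell(2\ell+1)$ specified strata are occupied. Form $L$ disjoint groups of $\lfloor n/L\rfloor$ sites and assign one of these strata to each group. This shows that the index is retained with probability at least

$$\{1-(1-p_0/n)^{\lfloor n/L\rfloor}\}^L\ge c.$$

Moving one site changes the number of retained indices by at most $2L$. By the bounded differences inequality [2] and a union bound, all the retained sets have size at least $cn$, except with probability $Cne^{-cn}$.

Condition on such a set of sites. Fill the empty strata with arbitrary points, which are never used, and apply (5) with $\eta=0$. On the exceptional event the error is at most $B+\log n$.

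(b) One of the $n_1$ strata is empty with probability at most $n_1\exp(-p_0\log^2n)$. Otherwise the error is bounded by the supremum in (5), with $n_1$ in place of $n$ and $\eta=1$. □

## Appendix E: Proof of Theorem 4

Write $\nu=\nu_0$, $\psi=\psi_\nu(\eta)$ and $\beta=\nu+d/2$, and fix an integer $M>\beta$. Let $H^\beta$ be the $L^2$ Sobolev space of order $\beta$ on $\mathbb R^d$. Constants may now depend on $\gamma,d,\alpha,\nu_0,\tau_0$, but not on $n$, $\eta$ or $\kappa\in(0,1/2]$.

The first lemma is a case of the atomic estimates of [7]. We include its short proof.

**Lemma 3.** *For each $j\ge0$, let $h_j(\mathbf x)=\sum_i\phi_{ji}\{2^j(\mathbf x-\mathbf z_{ji})\}$ be a finite sum, where each $\phi_{ji}\in C^M$ is supported in $[-2,2]^d$. Suppose at most $2^d$ of its terms are nonzero near any point. Then*

$$\Big\|\sum_jh_j\Big\|^2_{H^\beta}\le C\sum_{j,i}4^{j\nu}\|\phi_{ji}\|^2_{C^M},$$

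*and the series converges in $H^\beta$ if the right side is finite.*

*Proof.* Put $w_j(\boldsymbol\xi)=4^{j\beta}\{1+4^{-jM}(1+\|\boldsymbol\xi\|^2)^M\}$. Bounded overlap and scaling give $\int w_j|\hat h_j|^2\le C4^{j\beta}2^{-jd}\sum_i\|\phi_{ji}\|_{C^M}^2$. Since $0<\beta<M$, we have $\sum_jw_j^{-1}\le C(1+\|\boldsymbol\xi\|^2)^{-\beta}$. By Cauchy–Schwarz,

$$(1+\|\boldsymbol\xi\|^2)^\beta\Big|\sum_j\hat h_j\Big|^2\le C\sum_jw_j|\hat h_j|^2.$$

Integrate, and apply the same bound to the tails of the series. □

The next lemma removes a random shift that is small in the Cameron–Martin norm, even if the shift depends on the Gaussian vectors themselves.

**Lemma 4.** *Let $(\mathbf u_0,\mathbf u_1,\mathbf h)$ be random vectors with $\mathbf u_j\sim N(0,\Sigma_j)$ and $\Sigma_j$ nonsingular. Suppose that $\|\mathbf u_1-\mathbf u_0-\mathbf h\|_\infty\le\rho$ almost surely, and that $\mathbb E(\mathbf h'\Sigma_j^{-1}\mathbf h)\le\delta^2$ for $j=0,1$. Then there is a coupling of $\mathbf v_0\sim N(0,\Sigma_0)$ and $\mathbf v_1\sim N(0,\Sigma_1)$ with*

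$$\mathbb P(\|\mathbf v_1-\mathbf v_0\|_\infty>2\rho)\le2\delta.$$

*Proof.* Take $\mathbf u_j^*\sim N(0,\Sigma_j)$ independent of $(\mathbf u_0,\mathbf u_1,\mathbf h)$, and put

$$\mathbf a_0=(\mathbf u_0+\mathbf h+\mathbf u_0^*)/\sqrt2,\qquad\mathbf a_1=(\mathbf u_1-\mathbf h+\mathbf u_1^*)/\sqrt2.$$

Shifting $N(0,\Sigma_j)$ by a fixed vector $\mathbf x$ changes it by at most $(\mathbf x'\Sigma_j^{-1}\mathbf x)^{1/2}$ in total variation. Condition on $(\mathbf u_0,\mathbf u_1,\mathbf h)$ and apply this to $\mathbf u_j^*$. It follows that the law of $\mathbf a_j$ is within $\delta$ in total variation of the law of $(\mathbf u_j+\mathbf u_j^*)/\sqrt2$, which is $N(0,\Sigma_j)$.

In the maximum norm, $\mathbf a_0$ is within $\rho$ of $(\mathbf u_1+\mathbf u_0^*)/\sqrt2$, and $\mathbf a_1$ is within $\rho$ of $(\mathbf u_0+\mathbf u_1^*)/\sqrt2$. These last two vectors have the same law, $N\{0,(\Sigma_0+\Sigma_1)/2\}$. Glue the two pairs along this common marginal, and attach a maximal coupling at each end. □

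**Proof of Theorem 4.** Uniformly in $\eta$, we have $n^{-1/2}\le R\le Cn^{-\nu/(2\nu+1)}$. Choose an integer $J$ with $R^{-2}\le2^J<2R^{-2}$, and set

$$\epsilon=\kappa R,\qquad\nu_1=\nu-\epsilon,\qquad\tau_1=\tau_02^{-J\epsilon}.$$

Then $|\log(\tau_1/\tau_0)|\le\kappa R\log(2n)\le R\log n$.

Let $f_0,f_1$ be the two spectral densities. For large $n$, both are at least $c(1+\|\boldsymbol\xi\|^2)^{-\beta}$. Let $\mathcal E$ be a finite subset of the curve, and let $\Sigma_0,\Sigma_1$ be the covariance matrices on $\mathcal E$, which are nonsingular. If $h\in H^\beta$ has vector of values $\mathbf h$ on $\mathcal E$, then Fourier inversion and Cauchy–Schwarz give $(\mathbf a'\mathbf h)^2\le C\|h\|_{H^\beta}^2\,\mathbf a'\Sigma_j\mathbf a$ for every $\mathbf a$. Equivalently,

$$\mathbf h'\Sigma_j^{-1}\mathbf h\le C\|h\|^2_{H^\beta},\qquad j=0,1,\tag{21}$$

with $C$ independent of $\mathcal E$.

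*Step 1: splitting the difference of the fields.* We write the difference as a function with small Sobolev norm plus a uniformly small remainder. Decompositions of this kind are familiar from Gaussian small ball theory [11].

Construct the fields $X_0,X_1$ from the same spectral white noise. Their difference has spectral density $(\sqrt{f_1}-\sqrt{f_0})^2$. Write it as $\sum_{j\ge0}D_j$, where $D_0$ carries the frequencies $\|\boldsymbol\xi\|\le1$ and $D_j$ carries $2^{j-1}<\|\boldsymbol\xi\|\le2^j$.

Put $a=\min(\nu,1)/4$. For large $n$ we have $\epsilon\le a/2$, and on the $j$th band

$$\big|\sqrt{f_1/f_0}-1\big|=\big|\{2^{-J}(\alpha^2+\|\boldsymbol\xi\|^2)^{1/2}\}^\epsilon-1\big|\le C\epsilon2^{a|j-J|}.$$

Let $\sigma_j=\epsilon2^{a|j-J|-j\nu}$. The spectral measure of the stationary field $D_j(2^{-j}\cdot)/\sigma_j$ lies in the unit ball and has mass at most $C$. So this field has a smooth version, and all its derivatives have variance at most $C$. By Sobolev embedding, its $C^M$ norm $\Lambda_{j\mathbf k}$ on $\mathbf k+[-1,1]^d$ has moments of every order bounded uniformly in $j$ and $\mathbf k\in\mathbb Z^d$.

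Let $\mathcal K_j$ be the set of $\mathbf k$ for which $2^{-j}(\mathbf k+[-1,1]^d)$ meets the curve. Since the curve has length one, $|\mathcal K_j|\le C2^j$. Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, with $\sum_{\mathbf k}\chi(\cdot-\mathbf k)=1$. Set $\lambda_j=0$ for $j\le J$ and $\lambda_j=2^{a(j-J)}$ for $j>J$. Define

$$h_j(\mathbf x)=\sum_{\mathbf k\in\mathcal K_j}1\{\Lambda_{j\mathbf k}>\lambda_j\}\,\chi(2^j\mathbf x-\mathbf k)D_j(\mathbf x),\qquad h=\sum_jh_j.$$

For $j>J$, Markov's inequality gives $\mathbb E[\Lambda_{j\mathbf k}^21\{\Lambda_{j\mathbf k}>\lambda_j\}]\le C\lambda_j^{-2/a}=C4^{-(j-J)}$. By Lemma 3 and $2a\le1/2$,

$$\mathbb E\|h\|_{H^\beta}^2\le C\epsilon^2\Big\{\sum_{j\le J}2^{j+2a(J-j)}+\sum_{j>J}2^{j+(2a-2)(j-J)}\Big\}\le C\epsilon^22^J\le C\kappa^2.\tag{22}$$

On the curve, $|D_j-h_j|\le\sigma_j\lambda_j$. Since $2a\le\nu/2$, almost surely on $\mathcal E$,

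$$|X_1-X_0-h|\le\rho:=\sum_{j>J}\sigma_j\lambda_j\le C\kappa R^{2\nu+1}=C\kappa n^{-\nu}(n^{-1}+\psi^2)^{1/2}.\tag{23}$$

For the next two steps, choose $c_\gamma\in(0,1]$ with $\|\gamma(x)-\gamma(y)\|\ge c_\gamma|x-y|$. Let $j_0$ be the least integer with $2^{-j_0}\le c_\gamma/(8n)$. The balls of radius $3\cdot2^{-j_0}$ about the points $\gamma(s_i)$ are disjoint. Fix a smooth $\phi$ that equals one on the unit ball and is supported in the ball of radius two.

*Step 2: the case $n\psi^2\le1$.* Take $\mathcal E=\{\gamma(s_i):1\le i\le n\}$, and let $r_i$ be the value of $X_1-X_0-h$ at $\gamma(s_i)$. Add to $h$ the function $\sum_ir_i\phi\{2^{j_0}(\cdot-\gamma(s_i))\}$. By Lemma 3 and (23), the added function has squared $H^\beta$ norm at most $Cn^{2\nu+1}\rho^2\le C\kappa^2$.

The remainder now vanishes on $\mathcal E$. By (21), (22) and Lemma 4 with $\rho=0$, the two observation vectors can be coupled to agree with probability at least $1-C\kappa$. Extend them to continuous processes using regular conditional distributions. For small $\kappa$, (7) holds with $T=s$.

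*Step 3: the case $n\psi^2>1$.* Here $\rho\le C\kappa n^{-\nu}\psi$. Put $w=\eta2^{-j_0}\le\eta/(8n)$, and let $\mathcal E$ consist of the $2n$ points $\mathbf x_i^\pm=\gamma(s_i\pm w)$. By (21) to (23) and Lemma 4, there are $\mathbf v_j\sim N(0,\Sigma_j)$ with

$$\mathbb P(\|\mathbf v_1-\mathbf v_0\|_\infty\le C\kappa n^{-\nu}\psi)\ge1-C\kappa.\tag{24}$$

We now alter $\mathbf v_1$, without changing its law, so as to force a change of sign in every stratum.

Let $\mathbf z_i$ be the midpoint of $\mathbf x_i^+$ and $\mathbf x_i^-$, and let $\mathbf e_i$ be the unit vector along $\mathbf x_i^+-\mathbf x_i^-$. Put $j_1=j_0+\lfloor\log_2(1/\eta)\rfloor$ and $S^2=\sum_{j=j_0}^{j_1}4^{j(1-\nu)}$. Define

$$\varphi_i(\mathbf x)=S^{-1}\sum_{j=j_0}^{j_1}4^{j(1-\nu)}\,\mathbf e_i'(\mathbf x-\mathbf z_i)\,\phi\{2^j(\mathbf x-\mathbf z_i)\}.$$

The support of $\varphi_i$ and the points $\mathbf x_i^\pm$ lie in the $i$th of the disjoint balls above. In the variable $2^j(\mathbf x-\mathbf z_i)$, the $j$th term has $C^M$ norm at most $CS^{-1}2^{j(1-2\nu)}$. Lemma 3 therefore gives, for all real $a_1,\dots,a_n$,

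$$\Big\|\sum_ia_i\varphi_i\Big\|_{H^\beta}^2\le C\sum_ia_i^2.\tag{25}$$

We have $c_\gamma w\le\|\mathbf x_i^\pm-\mathbf z_i\|\le w\le2^{-j_1}$, so $\pm\varphi_i(\mathbf x_i^\pm)\ge c_\gamma Sw$. Comparing the sum with the integral that defines $\psi$,

$$S^2w^2=4^{-j_0\nu}\eta^2\sum_{j=0}^{j_1-j_0}4^{j(1-\nu)}\ge cn^{-2\nu}\psi^2.\tag{26}$$

Let $\Psi$ be the $2n\times n$ matrix whose $i$th column lists the values of $\varphi_i$ on $\mathcal E$. By (21) and (25), $\Sigma_1^{-1/2}\Psi$ has bounded operator norm. So $\Sigma_1-c_1^2\Psi\Psi'$ is positive semidefinite for a constant $c_1>0$. After enlarging the probability space, we can write $\mathbf v_1=\mathbf g+c_1\Psi\boldsymbol\zeta$, where $\mathbf g$ is Gaussian and $\boldsymbol\zeta\sim N(0,I_n)$ is independent of $\mathbf g$.

With $\Phi$ the standard normal distribution function, define $\zeta_i^*$ by $\Phi(\zeta_i^*)=\Phi(\zeta_i)+1/2$ modulo one. Then $\boldsymbol\zeta^*\sim N(0,I_n)$ is independent of $\mathbf g$. Also $|\zeta_i^*-\zeta_i|>1$ for all $i$, because the normal density is less than $1/2$.

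Hence $\mathbf v_1^*=\mathbf g+c_1\Psi\boldsymbol\zeta^*$ has law $N(0,\Sigma_1)$. For every $i$, the entries of $\mathbf v_1^*-\mathbf v_1$ at $\mathbf x_i^+$ and $\mathbf x_i^-$ have opposite signs. By (26), their absolute values are at least $cn^{-\nu}\psi$.

Now choose $\kappa$ small. By (24), with probability at least $1/2$, the vector $\mathbf v_1^*-\mathbf v_0$ has opposite signs at $\mathbf x_i^+$ and $\mathbf x_i^-$ for all $i$. Extend $\mathbf v_0$ and $\mathbf v_1^*$ to continuous processes $Y_0$ and $Y_1$ using regular conditional distributions. Let $T_i$ be the first zero of $Y_1-Y_0$ in $[s_i-w,s_i+w]$, or $s_i$ if there is none. Then $T\in\mathcal D_n(s,\eta)$, and the intermediate value theorem gives (7).

*Step 4: the risk bound.* On the event in (7), any estimator takes the same value on the two data sets, so its two errors sum to at least $\kappa R$. Each error is at most the corresponding supremum over $\mathcal D_n(s,\eta)$. Taking expectations gives (8). □
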